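\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator{\wal}{wal}

\begin{document}

\title[A short proof for nested median RQMC]{A short proof of super-polynomial
convergence for nested median randomized quasi-Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nested integral $\int f(\int g(\bs{y},\bs{x})\di\bs{x})\di\bs{y}$ can be
estimated by taking medians of linearly scrambled Sobol' averages in both loops.
Bartuska, Liu, and Tempone showed that this estimator converges
super-polynomially for analytic integrands, by reduction to a theorem of Pan and
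Owen. We give a short proof that starts from the definition of the scrambling and
assumes neither result. One fractional moment of the error of a single average is
bounded by an infinite product, and one inequality for medians is applied to each
loop. The constant $3\log(2)/\pi^2$ in the rate is retained, the remainder terms
become smaller, and the inner term no longer depends on the outer loop. The same
tools give the companion bound for the weighted integrands that arise in expected
information gain estimation, with a fixed number of outer randomizations.

\noindent\textbf{Keywords:} median randomized quasi-Monte Carlo $\cdot$ nested
integration $\cdot$ fractional moments $\cdot$ Walsh functions

\noindent\textbf{AMS subject classifications:} 65C05 $\cdot$ 65D30 $\cdot$ 65D32
\end{abstract}

\maketitle

\section{Introduction}

Many quantities in statistics and finance are averages of a nonlinear function of
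another average. A standard example is the expected information gain (EIG) of a
Bayesian experiment. It has been estimated by double-loop Monte
Carlo~\cite{Rya03}, by multilevel Monte Carlo~\cite{GHI20}, and by double-loop
randomized quasi-Monte Carlo (RQMC)~\cite{Bar24}, each time with an algebraic
convergence rate.

For ordinary integrals of analytic functions on $[0,1]^d$, Pan and
Owen~\cite{Pan23,Pan24} found that the median of linearly scrambled $N$-point
Sobol' averages has error $N^{-c\log(N)/d}$ for every
\[
  c<c_*\coloneqq 3\log(2)/\pi^2 .
\]
Bartuska, Liu, and Tempone~\cite{BLT} introduced the double-loop median RQMC
(DLmRQMC) estimator. Their main result, \cite[Theorem~1]{BLT}, gives this rate in
both loops and for every moment of the error. Its proof has two layers. The first
reduces the nested problem to ordinary integrals through a rearrangement lemma, a
comparison of two medians, and bounds on maxima of medians. The second is
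\cite[Theorem~2]{Pan24}. There, the Walsh frequencies are cut at a threshold, the
low ones are counted by methods of analytic combinatorics, and the high ones are
summed using a further counting theorem and the coefficient bounds of
Yoshiki~\cite{Yos17}. We know of no other proof.

Here, both layers are replaced, and the paper contributes the following:
\begin{enumerate}
\item[(i)] We bound the $q$th moment of the error of one average, with $q$ of
order $1/\log(N)$. The sum over all frequencies factorizes, so no threshold,
count, or tail estimate is needed. The constant $c_*$ comes from
$\int_0^\infty\log(1+e^{-x})\di x=\pi^2/12$.
\item[(ii)] We treat both loops with one inequality, which bounds the median of a
perturbed sample by a quartile of the unperturbed sample plus a mean of the
perturbations. Together with (i), it proves a stronger form of
\cite[Theorem~1]{BLT}.
\item[(iii)] We derive \cite[Theorem~2]{BLT}, the bound designed for the EIG,
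with the same tools.
\end{enumerate}
Only two facts from quasi-Monte Carlo theory are used without proof: the net
property of the Sobol' sequence and the completeness of the Walsh system.

The individual devices have precedents. The probability estimate inside
Lemma~\ref{lem:fractional}, with its proof, is that of Pan and
Owen~\cite{Pan24}, and reading Walsh coefficients as dyadic differences is the
idea of~\cite{Yos17}. Taking a power $q\le1$ before averaging is standard in
worst-case error analysis. It was applied to medians by Goda and
L'Ecuyer~\cite{GL22} and by Goda, Suzuki, and Matsumoto~\cite{GSM24}. The latter
work is the closest in method to (i). Like Suzuki~\cite{Suz17}, it uses products
over digits to obtain super-polynomial rates, for functions whose derivatives
grow geometrically rather than factorially. Estimating such a product directly is
the classical elementary way to bound partition numbers~\cite[Chapter~14]{Apo76}.
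That sample quantiles turn low moments into high ones goes back to
Sen~\cite{Sen59}, and a median is bounded by a mean in~\cite[Lemma~3.4]{YZP26}.
Our contribution is the combination, and the observation that it loses nothing
in~$c_*$.

Section~\ref{sec:background} describes the scrambling and bounds fractional
moments. Section~\ref{sec:main} defines the estimator and completes the proof of
the main theorem. Section~\ref{sec:eig} and Appendix~\ref{app:smooth} concern
only (iii). Section~\ref{sec:conclusion} contains closing comments.

\section{Background}\label{sec:background}

All functions are measurable and $\log$ is the natural logarithm. We write
$I[\varphi]$ for the integral of $\varphi\in L^2([0,1]^d)$, $\|\varphi\|_\infty$
for the supremum of $|\varphi|$, and $\|X\|_p\coloneqq\E[|X|^p]^{1/p}$ for a
random variable $X$.

\subsection{Linearly scrambled Sobol' points}
Index the first $M=2^{\tilde m}$ Sobol' points~\cite{Sob67} in dimension $d$ by
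$i\in\mathbb{F}_2^{\tilde m}$. The $a$th binary digit of the $j$th coordinate of
point $i$ is $v_{j,a}\cdot i$, where $v_{j,a}\in\mathbb{F}_2^{\tilde m}$ is row
$a$ of the $j$th generating matrix. The net property
(see~\cite[Chapters~4 and~8]{DP10}) states that there is an integer $t=t(d)$,
independent of $\tilde m$, such that
\begin{equation}\label{eq:net}
  (v_{j,a})_{1\le j\le d,\,1\le a\le a_j}\ \text{is linearly independent if }
  a_1+\dots+a_d\le\tilde m-t .
\end{equation}
Random linear scrambling~\cite{Mat98} produces the points $\bs{z}^{(i)}$ with
digits
\[
  \tilde v_{j,a}\cdot i+\zeta_{j,a},\qquad\text{where}\quad
  \tilde v_{j,a}\coloneqq v_{j,a}+\sum_{a'<a}\xi_{j,a,a'}\,v_{j,a'} ,
\]
and all $\xi_{j,a,a'}$ and $\zeta_{j,a}$ are independent fair bits. As
in~\cite{BLT}, the precision is infinite. The shifts $\zeta_{j,a}$ make each
point uniform on $[0,1]^d$. The RQMC average and its error are
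\[
  \mu_M[\varphi]\coloneqq\frac1M\sum_i\varphi(\bs{z}^{(i)}),\qquad
  X_M[\varphi]\coloneqq\mu_M[\varphi]-I[\varphi].
\]

\subsection{Walsh coefficients}
Let $k$ range over the finite subsets of $\{1,\dots,d\}\times\{1,2,\dots\}$, and
let $z_{j,a}$ be the $a$th digit of $z_j$. The Walsh functions
$\wal_k(\bs{z})\coloneqq\prod_{(j,a)\in k}(-1)^{z_{j,a}}$ are an orthonormal
basis of $L^2([0,1]^d)$ \cite[Appendix~A]{DP10}. Put
$\hat\varphi(k)\coloneqq I[\varphi\wal_k]$.

\begin{Lemma}[Fractional moments]\label{lem:fractional}
For $\varphi\in L^2([0,1]^d)$ and $0<q\le1$,
\[
  \E\bigl[|X_M[\varphi]|^q\bigr]\le\frac{2^{t+d}}{M}\sum_k|\hat\varphi(k)|^q .
\]
\end{Lemma}

\begin{proof}
Fix $k\neq\emptyset$ and let $V\coloneqq\sum_{(j,a)\in k}\tilde v_{j,a}$. Then
$\wal_k(\bs{z}^{(i)})=\pm(-1)^{V\cdot i}$ with a sign independent of $i$, so
$|X_M[\wal_k]|=\mathbf{1}_{\{V=0\}}$. Let $a_j$ be the largest $a$ with
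$(j,a)\in k$, or $0$ if there is none. The bits $\xi_{j,a_j,a'}$ make $V$ uniform
on the coset
\[
  \sum_{j:\,a_j>0}v_{j,a_j}+W,\qquad
  W\coloneqq\operatorname{span}\{v_{j,a}:a<a_j\}.
\]
If $\sum_ja_j\le\tilde m-t$, this coset does not contain $0$, by~\eqref{eq:net}.
Otherwise, more than $\tilde m-t-d$ pairs $(j,a)$ have $a<a_j$, and
\eqref{eq:net} gives $\dim W\ge\tilde m-t-d$. In both cases,
$\Prob(V=0)\le2^{t+d}/M$.

Constants are integrated exactly and $|x+y|^q\le|x|^q+|y|^q$, so the lemma holds
for the partial sums $\varphi_n$ of the Walsh series of $\varphi$. It passes to
the limit because the points are uniform, which gives
$\E[|X_M[\varphi-\varphi_n]|^q]\le(2\|\varphi-\varphi_n\|_{L^2})^q\to0$.
\end{proof}

To bound $\hat\varphi(k)$, let $D_k\varphi(\bs{z})$ be the average of
$\varphi\wal_k$ over the $2^{|k|}$ choices of the digits in $k$, the other digits
of $\bs{z}$ being fixed. Changing digit $(j,a)$ from $0$ to $1$ adds $2^{-a}$ to
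$z_j$ and reverses the sign of $\wal_k$. Thus, $D_k\varphi(\bs{z})$ is
$(-1/2)^{|k|}$ times an iterated forward difference of $\varphi$ with steps
$2^{-a}\bs{e}_j$, taken at the point $\bs{z}^k$ obtained by setting the digits in
$k$ to $0$. Let $\partial^k\coloneqq\prod_{(j,a)\in k}\partial/\partial z_j$. If
the derivatives involved are continuous, the fundamental theorem of calculus
gives
\begin{equation}\label{eq:difference}
  D_k\varphi(\bs{z})=\Bigl(-\frac12\Bigr)^{|k|}
  \int_{\prod_{(j,a)\in k}[0,2^{-a}]}
  \partial^k\varphi\Bigl(\bs{z}^k+\sum_{(j,a)\in k}\tau_{j,a}\bs{e}_j\Bigr)
  \di\bs{\tau}.
\end{equation}
Since $\hat\varphi(k)=I[D_k\varphi]$, we obtain
\begin{equation}\label{eq:coefficient}
  |\hat\varphi(k)|\le\|\partial^k\varphi\|_\infty\prod_{(j,a)\in k}2^{-a}.
\end{equation}

\section{The double-loop median estimator and its error}\label{sec:main}

Let $g:[0,1]^{d_1}\times[0,1]^{d_2}\to\mathbb{R}$. The nested integral to be
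computed is $I[h]$, where $h(\bs{y})\coloneqq f(I[g(\bs{y},\cdot)])$.

\subsection{Estimator definition and error splitting}
Let $N=2^{\tilde n}$, $M=2^{\tilde m}$, $S=2\tilde s-1$, and $R=2\tilde r-1$. For
$1\le s\le S$, let $(\bs{y}^{(s,n)})_{n=1}^N$ be scrambled Sobol' points in
dimension $d_1$. For each $(s,n)$ and $1\le r\le R$, let $\mu_M^{(s,n,r)}$ be an
RQMC average in dimension $d_2$. All scramblings are independent. The inner
estimates and their errors are
\[
  J_{s,n}\coloneqq\med_{1\le r\le R}\mu_M^{(s,n,r)}[g(\bs{y}^{(s,n)},\cdot)],
  \qquad
  \Delta_{s,n}\coloneqq J_{s,n}-I[g(\bs{y}^{(s,n)},\cdot)].
\]
The DLmRQMC estimator of~\cite{BLT} is $\med_s\frac1N\sum_nf(J_{s,n})$. We split
its error inside the median:
\begin{equation}\label{eq:split}
  \mathcal{E}_{\mathrm{tot}}\coloneqq
  \med_{1\le s\le S}\frac1N\sum_{n=1}^Nf(J_{s,n})-I[h]
  =\med_{1\le s\le S}(X_s+Y_s),
\end{equation}
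where
\[
  X_s\coloneqq\frac1N\sum_{n=1}^Nh(\bs{y}^{(s,n)})-I[h],\qquad
  Y_s\coloneqq\frac1N\sum_{n=1}^N\bigl(f(J_{s,n})-h(\bs{y}^{(s,n)})\bigr).
\]
The next lemma applies to any median of this shape.

\begin{Lemma}[Median of a perturbed sample]\label{lem:median}
Let $S$ be odd, let $X_1,\dots,X_S$ be independent and identically distributed,
and let $Y_1,\dots,Y_S$ be arbitrary random variables. Put
$\ell\coloneqq\lceil S/4\rceil$, and let $X^*$ be the $\ell$th largest of
$|X_1|,\dots,|X_S|$. Then, for $p\ge1$ and $q>0$,
\begin{align}
  \bigl\|\med_s(X_s+Y_s)\bigr\|_p&\le\|X^*\|_p+4^{1/p}\max_s\|Y_s\|_p,
  \label{eq:median}\\
  \E\bigl[(X^*)^{q\ell}\bigr]&\le\bigl(16\,\E[|X_1|^q]\bigr)^{\ell}.
  \label{eq:quartile}
\end{align}
\end{Lemma}

\begin{proof}
Let $Z\coloneqq|\med_s(X_s+Y_s)|$. More than $S/2$ indices satisfy
$|X_s+Y_s|\ge Z$, and fewer than $S/4$ satisfy $|X_s|>X^*$. Hence, more than
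$S/4$ satisfy $|Y_s|\ge Z-X^*$, and so
$Z\le X^*+(\frac4S\sum_s|Y_s|^p)^{1/p}$. Taking norms gives~\eqref{eq:median}.
For~\eqref{eq:quartile}, take expectations in
$(X^*)^{q\ell}\le\sum_{T}\prod_{s\in T}|X_s|^q$, where $T$ runs over the at most
$2^S\le16^\ell$ subsets of $\{1,\dots,S\}$ of size $\ell$.
\end{proof}

We write $X^*_{M,R}[\varphi]$ for the quartile $X^*$ formed from $R$ independent
copies of $X_M[\varphi]$.

\subsection{Lipschitz outer function and analytic integrands}
Call $\varphi$ \emph{$(A,\eta)$-analytic} if it is smooth on the cube and, for
all $n\ge0$, each partial derivative of total order $n$ is at most
$A\,n!/\eta^n$ in absolute value. The hypotheses are those
of~\cite[Theorem~1]{BLT}.

\begin{Assumption}[Outer function]\label{asu:f}
The function $f$ is $L$-Lipschitz on an interval $\mathcal{I}$. This interval
contains every $I[g(\bs{y},\cdot)]$ and, for $M\ge M_{\mathcal{I}}$, almost
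surely contains the inner estimates.
\end{Assumption}

\begin{Assumption}[Inner integrand]\label{asu:g}
For every $\bs{y}$, the function $g(\bs{y},\cdot)$ is $(A_g,\eta_g)$-analytic.
\end{Assumption}

\begin{Assumption}[Outer integrand]\label{asu:h}
The function $h$ is $(A_h,\eta_h)$-analytic.
\end{Assumption}

\begin{Lemma}[Quartile bound for analytic integrands]\label{lem:analytic}
Let $0<c<c_*$, $\theta\coloneqq(c/c_*)^{1/3}$, and
$\kappa\coloneqq(1-\theta)/5$. There is $M_0=M_0(c,d,A,\eta)$ such that
\[
  4^{1/p}\bigl\|X^*_{M,R}[\varphi]\bigr\|_p
  \le M^{-\frac cd\log(M)}+2\|\varphi\|_\infty M^{-\kappa R/p}
\]
for all $(A,\eta)$-analytic $\varphi$ on $[0,1]^d$, all $M\ge M_0$, all odd $R$,
and all $p\ge1$.
\end{Lemma}

\begin{proof}
List the elements $(j,a)$ of $k$ in order of nondecreasing $a$. The $n$th one has
$n\le da$, so $|k|!\le\prod_{(j,a)\in k}da$. By~\eqref{eq:coefficient},
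\[
  |\hat\varphi(k)|\le A\prod_{(j,a)\in k}\frac{da}{\eta}\,2^{-a}
  \le A\prod_{(j,a)\in k}K2^{-\theta a}
\]
for some $K=K(\theta,d,\eta)\ge1$, because $\theta<1$. For $q>0$, sum the $q$th
powers over all $k$, use Bernoulli's inequality $1+K^qx\le(1+x)^{K^q}$, and bound
a decreasing sum by its integral:
\begin{align*}
  \sum_k|\hat\varphi(k)|^q
  &\le A^q\prod_{a\ge1}\bigl(1+K^q2^{-q\theta a}\bigr)^d\\
  &\le A^q\exp\Bigl(dK^q\int_0^\infty\log(1+2^{-q\theta x})\di x\Bigr)
  =A^q\exp\Bigl(\frac{dK^q}{4c_*\theta q}\Bigr).
\end{align*}
The last step uses
$\int_0^\infty\log(1+e^{-x})\di x=\sum_{n\ge1}(-1)^{n-1}n^{-2}=\pi^2/12$.

Now let $M$ be large and choose
\[
  b\coloneqq\tfrac14M^{-\frac cd\log(M)},\qquad
  q\coloneqq\frac{\theta d}{2c\log(M)}\le1 .
\]
Then $b^{-q}=4^qM^{\theta/2}$, and $c=\theta^3c_*$ gives
$d/(4c_*\theta q)=\frac\theta2\log(M)$. By Lemma~\ref{lem:fractional},
\[
  \delta\coloneqq16\,b^{-q}\,\E\bigl[|X_M[\varphi]|^q\bigr]
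  \le2^{t+d+4}(4A)^q\,M^{-1+\theta(1+K^q)/2}.
\]
As $M\to\infty$, we have $q\to0$, so the exponent of $M$ tends to
$\theta-1=-5\kappa$. Hence, $\delta\le\frac14M^{-4\kappa}$ for
$M\ge M_0(c,d,A,\eta)$. For $X^*=X^*_{M,R}[\varphi]$, Markov's inequality
and~\eqref{eq:quartile} give
\[
  \Prob(X^*>b)\le\delta^{\lceil R/4\rceil}\le\tfrac14M^{-\kappa R}.
\]
The lemma follows by taking norms in
$X^*\le b+2\|\varphi\|_\infty\mathbf{1}_{\{X^*>b\}}$.
\end{proof}

\begin{Theorem}[Moment bound]\label{thm:main}
Let Assumptions~\ref{asu:f}--\ref{asu:h} hold, let $0<c<c_*$, and let $\kappa>0$
be as in Lemma~\ref{lem:analytic}. There are $N_0=N_0(c,d_1,A_h,\eta_h)$ and
$M_0=M_0(c,d_2,A_g,\eta_g)$ such that
\begin{equation}\label{eq:main}
\begin{split}
  \|\mathcal{E}_{\mathrm{tot}}\|_p\le{}&
  N^{-\frac{c}{d_1}\log(N)}+2\|h\|_\infty\bigl(N^{-\kappa S}\bigr)^{1/p}\\
  &+LM^{-\frac{c}{d_2}\log(M)}+2L\|g\|_\infty\bigl(M^{-\kappa R}\bigr)^{1/p}
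\end{split}
\end{equation}
for all $p\ge1$, all odd $S$ and $R$, all $N\ge N_0$, and all
$M\ge\max\{M_0,M_{\mathcal{I}}\}$.
\end{Theorem}

\begin{proof}
Given the outer points, $\Delta_{s,n}$ is the median of $R$ independent copies of
$X_M[g(\bs{y}^{(s,n)},\cdot)]$. Inequality~\eqref{eq:median} with zero
perturbations and Lemma~\ref{lem:analytic} give
\begin{equation}\label{eq:inner}
  4^{1/p}\|\Delta_{s,n}\|_p
  \le M^{-\frac{c}{d_2}\log(M)}+2\|g\|_\infty M^{-\kappa R/p},
\end{equation}
first conditionally and then, since the right-hand side is deterministic,
unconditionally. In~\eqref{eq:split}, the $X_s$ are independent copies of
$X_N[h]$, and $\|Y_s\|_p\le L\max_n\|\Delta_{s,n}\|_p$ by
Assumption~\ref{asu:f}. A second application of~\eqref{eq:median} yields
\[
  \|\mathcal{E}_{\mathrm{tot}}\|_p
  \le\bigl\|X^*_{N,S}[h]\bigr\|_p+4^{1/p}L\max_{s,n}\|\Delta_{s,n}\|_p .
\]
Bound the first term by Lemma~\ref{lem:analytic} and the second
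by~\eqref{eq:inner}.
\end{proof}

\begin{Remark}[The original statement]\label{rem:original}
The bound of~\cite[Theorem~1]{BLT} is~\eqref{eq:main} with $N^{-\kappa S}$ and
$M^{-\kappa R}$ replaced by
\begin{equation}\label{eq:original}
  \Bigl(\frac{4B_{d_1}}{\sqrt{\tilde n}}\Bigr)^{\tilde s}
  \qquad\text{and}\qquad
  S\Bigl(\frac{4B_{d_2}}{\sqrt{\tilde m}}\Bigr)^{\tilde r},
\end{equation}
where $B_{d_1}$ and $B_{d_2}$ are positive constants. The condition
$M\ge M_{\mathcal{I}}$ enters there through the Lipschitz assumption. Whatever
the constants are, $2^{-\kappa\tilde n}\le4B_{d_1}/\sqrt{\tilde n}$ and
$2^{-\kappa\tilde m}\le4B_{d_2}/\sqrt{\tilde m}$ once $N_0$ and $M_0$ are
enlarged. As $S\ge\tilde s$ and $R\ge\tilde r$, that bound follows
from~\eqref{eq:main}. (For $c\le0$, use any positive $c<c_*$.)

The regime of~\cite{BLT} is $S=\Theta(\tilde n^2)$, $R=\Theta(\tilde m^2)$, and
$\tilde n=\Theta(\tilde m^2)$. In it, the quantities in~\eqref{eq:original} are
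$\exp(-\Theta(\tilde n^2\log\tilde n))$ and
$\exp(-\Theta(\tilde m^2\log\tilde m))$, which is the asserted super-polynomial
decay. Bound~\eqref{eq:main} requires less. It is of order
$N^{-c\log(N)/d_1}+M^{-c\log(M)/d_2}$ as soon as
$S\ge pc\log(N)/(\kappa d_1)$ and $R\ge pc\log(M)/(\kappa d_2)$, with no relation
between the loops. For ordinary one-dimensional integrals, logarithmically many
randomizations already appear in~\cite{Pan23}.
\end{Remark}

\section{Weighted integrands for expected information gain}\label{sec:eig}

\subsection{Setting and notation}
For the EIG, $f$ is the logarithm and $g$ is a likelihood that can approach zero,
so Assumption~\ref{asu:f} fails. The importance sampling scheme of~\cite{BLT}
compensates with a weight $w$. Let
$g^*(\bs{y})\coloneqq\inf_{\bs{x}}g(\bs{y},\bs{x})$,
$\Omega\coloneqq\{g^*>0\}$, $w:\Omega\to(0,\infty)$, and
$f:(0,\infty)\to\mathbb{R}$. Define
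\begin{align*}
  h_w(\bs{y})&\coloneqq w(\bs{y})f(I[g(\bs{y},\cdot)]),\\
  \mathcal{E}_{\mathrm{tot},w}&\coloneqq
  \med_{1\le s\le S}\frac1N\sum_{n=1}^Nw(\bs{y}^{(s,n)})f(J_{s,n})-I[h_w],
\end{align*}
where each product $wf$ is read as zero at outer points not in $\Omega$.

\subsection{Analytic inner integrand and finitely smooth outer integrand}
For an integer $\nu\ge1$, let $C^\nu_{\mathrm{mix}}$ consist of the functions
whose partial derivatives of order at most $\nu$ in each variable are continuous
on the cube. Let $\|\varphi\|_{H^\nu_{\mathrm{mix}}}$ be the largest of the $L^2$
norms of these derivatives.

\begin{Assumption}[Weight]\label{asu:w}
There are $L_f,A_\rho<\infty$ and $0<\rho<1$ such that
$|f(z)-f(z')|\le L_f|\log(z/z')|$ for $z,z'>0$, and $w\le A_\rho(g^*)^\rho$
on~$\Omega$.
\end{Assumption}

\begin{Assumption}[Weighted outer integrand]\label{asu:hw}
For an integer $\alpha\ge0$, we have $h_w\in C^{\alpha+1}_{\mathrm{mix}}$.
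\end{Assumption}

In~\cite{BLT}, Assumption~\ref{asu:hw} is phrased as the continuous extension of
the derivatives from $\Omega$, and it is used there as smoothness on the whole
cube. The verification of these assumptions for the EIG is also in~\cite{BLT} and
is not repeated here.

\begin{Lemma}[Summability for finite smoothness]\label{lem:smooth}
If $\varphi\in C^\nu_{\mathrm{mix}}$ and $1/(\nu+\frac12)<q\le1$, then
$\sum_k|\hat\varphi(k)|^q\le C(q,\nu,d)\,\|\varphi\|_{H^\nu_{\mathrm{mix}}}^q$.
\end{Lemma}

Appendix~\ref{app:smooth} contains the proof.

\begin{Theorem}[Root mean squared error with a weight]\label{thm:weighted}
Let Assumptions~\ref{asu:g}, \ref{asu:w}, and~\ref{asu:hw} hold, let
$\epsilon>0$, and let $c$, $\kappa$, and $M_0$ be as in Theorem~\ref{thm:main}.
There is $C=C(\epsilon,\alpha,d_1)$ such that
\begin{align*}
  \|\mathcal{E}_{\mathrm{tot},w}\|_2\le{}&
  C\|h_w\|_{H^{\alpha+1}_{\mathrm{mix}}}N^{-\alpha-\frac32+\epsilon}\\
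  &+\frac{2L_fA_\rho}{\rho}
  \Bigl(M^{-\frac{c}{d_2}\log(M)}+2A_gM^{-\kappa R/2}\Bigr)^{\rho}
\end{align*}
for all $N$, all $M\ge M_0$, all odd $R$, and all odd $S\ge8\alpha+9$.
\end{Theorem}

\begin{proof}
For $\bs{y}\in\Omega$ and $u\ge v\ge g^*(\bs{y})$, the inequality
$\log(x)\le(x^\rho-1)/\rho$ gives
\[
  w(\bs{y})|f(u)-f(v)|\le L_fA_\rho v^\rho\log\frac uv
  \le\frac{L_fA_\rho}{\rho}(u^\rho-v^\rho)
  \le\frac{L_fA_\rho}{\rho}(u-v)^\rho .
\]
Both the inner integral at $\bs{y}$ and its estimate are at least $g^*(\bs{y})$.
Splitting as in~\eqref{eq:split}, with $h_w$ in place of $h$, we therefore have
$|Y_s|\le\frac{L_fA_\rho}{\rho N}\sum_n|\Delta_{s,n}|^\rho$.
By~\eqref{eq:median} and Jensen's inequality,
\[
  \|\mathcal{E}_{\mathrm{tot},w}\|_2\le\bigl\|X^*_{N,S}[h_w]\bigr\|_2
  +\frac{2L_fA_\rho}{\rho}\max_{s,n}\|\Delta_{s,n}\|_2^\rho .
\]
The second term is bounded by~\eqref{eq:inner}, which used only
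Assumption~\ref{asu:g}, and by $\|g\|_\infty\le A_g$.

For the first term, we may assume $\epsilon\le\frac12$. Put
$1/q\coloneqq\alpha+\frac32-\epsilon$. Since
$\ell=\lceil S/4\rceil\ge2\alpha+3$, we have $q\ell\ge2$.
Then~\eqref{eq:quartile} and Lemmas~\ref{lem:fractional} and~\ref{lem:smooth}
give, for $X^*=X^*_{N,S}[h_w]$,
\[
  \|X^*\|_2\le\|X^*\|_{q\ell}
  \le\bigl(16\,\E[|X_N[h_w]|^q]\bigr)^{1/q}
  \le C\|h_w\|_{H^{\alpha+1}_{\mathrm{mix}}}N^{-1/q}. \qedhere
\]
\end{proof}

\begin{Remark}[The original weighted statement]
In~\cite[Theorem~2]{BLT}, $S=\Theta(\tilde n)$, so $S\ge8\alpha+9$ for large $N$.
The outer rate there is the same, and the inner terms are
\[
  M^{-\frac{\rho c}{d_2}\log(M)}+\frac{L_fA_\rho}{e\rho}
  \Bigl(S\Bigl(\frac{4B_{d_2}}{\sqrt{\tilde m}}\Bigr)^{\tilde r}\Bigr)^{1/2}.
\]
To obtain them, apply Theorem~\ref{thm:weighted} with a positive
$c'\in(c,c_*)$ and its exponent $\kappa'$, and use
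$(x+y)^\rho\le x^\rho+y^\rho$. For large $M$, the gap $c'-c$ absorbs the constant
in the first term. Since $R\ge\tilde r\ge1$, the second term follows once
$\max\{1,4e^2(2A_g)^{2\rho}\}M^{-\rho\kappa'}\le4B_{d_2}/\sqrt{\tilde m}$. The
hypothesis $g\le1$ made in~\cite{BLT} is not needed.
\end{Remark}

\section{Conclusion}\label{sec:conclusion}

Both error bounds for the DLmRQMC estimator follow from the summability of a
power of the Walsh coefficients and one lemma on medians. Regularity enters the
single-loop analysis only through the choice of that power, which is fixed for
finite smoothness and of order $1/\log(M)$ for analytic integrands. The point set
enters only through Lemma~\ref{lem:fractional}, so the results hold for any
randomized equal-weight rule that satisfies it. As in~\cite{BLT}, the thresholds
$N_0$ and $M_0$ may be large, and finite precision is not treated. Numerical
experiments with the estimator can be found in that paper.

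\appendix

\section{Walsh coefficients of finitely smooth functions}\label{app:smooth}

We prove Lemma~\ref{lem:smooth}. Bounding sums of squared coefficients over
blocks of frequencies is the approach of Dick~\cite{Dic11} and Pan~\cite{Pan25},
and the resulting rate for the median in a single loop is due to~\cite{Pan25}.

\begin{proof}
By scaling, assume $\|\varphi\|_{H^\nu_{\mathrm{mix}}}=1$. Let $u$ be a set of
pairs $(j,a)$ with at most $\nu$ elements for each $j$, and put
$\lambda(u)\coloneqq\sum_{(j,a)\in u}a$. Averaging $\wal_k\wal_u$ over the digits
in $u$ gives $\wal_{k\setminus u}$ if $k\supseteq u$, and zero otherwise. Hence,
$D_u\varphi=\sum_{k\supseteq u}\hat\varphi(k)\wal_{k\setminus u}$. For uniform
$\bs{z}$ and fixed $\bs{\tau}$, the argument of $\partial^u\varphi$
in~\eqref{eq:difference} lies in the cube and has density at most $2^{|u|}$.
Parseval's identity and Minkowski's inequality thus give
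\[
  \Bigl(\sum_{k\supseteq u}\hat\varphi(k)^2\Bigr)^{1/2}
  =\|D_u\varphi\|_{L^2}
  \le2^{-|u|}\,2^{-\lambda(u)}\,2^{|u|/2}\le2^{-\lambda(u)} .
\]

For any $k$, let $u(k)$ keep the $\nu$ largest positions $a$ in each coordinate,
or all of them if there are fewer. Given $u(k)=u$, the remaining elements of $k$
lie in coordinates where $u$ has $\nu$ positions, and below the smallest of
these. The smallest is at most their mean, so at most $2^{\lambda(u)/\nu}$ sets
$k$ have $u(k)=u$. By H\"older's inequality,
\[
  \sum_{k:\,u(k)=u}|\hat\varphi(k)|^q
  \le2^{(1-q/2)\lambda(u)/\nu}\,2^{-q\lambda(u)}=2^{-\gamma\lambda(u)},
  \qquad\gamma\coloneqq\frac{q(\nu+\frac12)-1}{\nu}>0 .
\]
The sum over $u$ is at most $\prod_{a\ge1}(1+2^{-\gamma a})^d<\infty$.
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{Apo76} T.~M. Apostol, \emph{Introduction to Analytic Number Theory},
Springer, 1976.

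\bibitem{Bar24} A.~Bartuska, A.~G. Carlon, L.~Espath, S.~Krumscheid, and
R.~Tempone, \emph{Double-loop randomized quasi-Monte Carlo estimator for nested
integration}, arXiv:2302.14119.

\bibitem{BLT} A.~Bartuska, Y.~Liu, and R.~Tempone, \emph{Median randomized
quasi-Monte Carlo for nested integration}, arXiv:2610.12643, 2026.

\bibitem{Dic11} J.~Dick, \emph{Higher order scrambled digital nets achieve the
optimal rate of the root mean square error for smooth integrands}, Ann. Statist.
39 (2011).

\bibitem{DP10} J.~Dick and F.~Pillichshammer, \emph{Digital Nets and Sequences},
Cambridge University Press, 2010.

\bibitem{GHI20} T.~Goda, T.~Hironaka, and T.~Iwamoto, \emph{Multilevel Monte
Carlo estimation of expected information gains}, Stoch. Anal. Appl. 38 (2020).

\bibitem{GL22} T.~Goda and P.~L'Ecuyer, \emph{Construction-free median
quasi-Monte Carlo rules for function spaces with unspecified smoothness and
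general weights}, SIAM J. Sci. Comput. 44 (2022).

\bibitem{GSM24} T.~Goda, K.~Suzuki, and M.~Matsumoto, \emph{A universal median
quasi-Monte Carlo integration}, SIAM J. Numer. Anal. 62 (2024);
arXiv:2209.13186.

\bibitem{Mat98} J.~Matou\v{s}ek, \emph{On the $L_2$-discrepancy for anchored
boxes}, J. Complexity 14 (1998).

\bibitem{Pan25} Z.~Pan, \emph{Automatic optimal-rate convergence of randomized
nets using median-of-means}, arXiv:2411.01397.

\bibitem{Pan23} Z.~Pan and A.~B. Owen, \emph{Super-polynomial accuracy of one
dimensional randomized nets using the median-of-means}, Math. Comp. 92 (2023);
arXiv:2111.12676.

\bibitem{Pan24} Z.~Pan and A.~B. Owen, \emph{Super-polynomial accuracy of
multidimensional randomized nets using the median-of-means}, Math. Comp. 93
(2024); arXiv:2208.05078.

\bibitem{Rya03} K.~J. Ryan, \emph{Estimating expected information gains for
experimental designs with application to the random fatigue-limit model},
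J. Comput. Graph. Statist. 12 (2003).

\bibitem{Sen59} P.~K. Sen, \emph{On the moments of the sample quantiles},
Calcutta Statist. Assoc. Bull. 9 (1959).

\bibitem{Sob67} I.~M. Sobol', \emph{On the distribution of points in a cube and
the approximate evaluation of integrals}, USSR Comput. Math. Math. Phys. 7
(1967).

\bibitem{Suz17} K.~Suzuki, \emph{Super-polynomial convergence and tractability of
multivariate integration for infinitely times differentiable functions},
J. Complexity 39 (2017); arXiv:1505.02003.

\bibitem{YZP26} Z.~Ye, C.~Zhu, and Z.~Pan, \emph{Robust high-dimensional
integration using medians of coarsely scrambled Sobol' sequences},
arXiv:2609.05979, 2026.

\bibitem{Yos17} T.~Yoshiki, \emph{Bounds on Walsh coefficients by dyadic
difference and a new Koksma--Hlawka type inequality for quasi-Monte Carlo
integration}, Hiroshima Math. J. 47 (2017); arXiv:1504.03175.

\end{thebibliography}

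\end{document}
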